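# THE PRICE OF MULTIPLE PREDICTIONS IN CONVEX CHASING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online algorithm receives $k$ predictions of its entire input and does not know which one to trust. Tight bounds in this model are known for a few rent-or-buy problems, and they vary from one problem to the next. We study the model for convex function chasing, a multi-dimensional generalization of fractional ski rental in which the algorithm pays a convex cost at its current point and a norm for moving. For every Banach space $X$ and $k\ge2$, we give a deterministic algorithm of cost

$$O\big(\mathrm{Reg}_X(\log k)\big)\cdot \mathrm{OPT}+O(\eta).$$

Here $\eta$ is the total error of the best prediction, and $\mathrm{Reg}_X(n)$ is, up to a constant factor, the minimax regret of $n$ rounds of online linear optimization in $X$. In Euclidean space the coefficient of OPT is $O(\sqrt{\log k})$ in every dimension, which is optimal once the dimension is at least $\log k$. In contrast, $k$ predicted *solutions* can force a ratio of $\Omega(\log k)$ in dimension $k$. The regret bound is tight up to universal constants in $\ell_p$, $L_p$ and the Schatten classes, and it has the optimal exponent of $\log k$ in every infinite-dimensional space. We also prove a dichotomy: the optimal consistency is $O((\log k)^\theta)$ for some $\theta<1$ if $X$ is superreflexive, and $\Theta(\log k)$ otherwise.

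## 1 INTRODUCTION

Learning-augmented algorithms use forecasts to improve on worst-case online guarantees. Forecasts often come from several sources that disagree, and the algorithm should then do almost as well as if it knew which source was right. Gollapudi & Panigrahi (2019) posed this question for ski rental. Anonymous (2026) recently studied it for two other rent-or-buy problems, with each prediction describing a complete input. With two predictions, one of them exact, the optimal deterministic ratio is the golden ratio for Bahncard at full discount and $\sqrt2$ for dynamic TCP acknowledgment. Thus two problems with the same classical ratio pay different prices for choosing between predictions.

This raises two questions. What property of a problem determines the price of $k$ predictions? And what remains of the guarantee when no prediction is exact? The algorithms of Anonymous (2026) identify the input at the first time the predictions differ, and they abandon a prediction at its first error.

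We address both questions for *convex function chasing*. The algorithm holds a point $x$ in a normed space, such as a vector of owned resources. In each round it sees a convex cost function, may move at a cost given by the norm, and pays the function at its new point. Fractional ski rental is the one-dimensional case with costs $c_t(1-x)_+$.

Without predictions, the competitive ratio in $d$ Euclidean dimensions is at least $\sqrt d$ (Friedman & Linial, 1993). With $k$ predictions, one can solve each predicted input and combine the $k$ solutions, which loses a factor $O(\log k)$ (Azar et al., 1993). To our knowledge, this was the best dimension-free bound. We improve it in every uniformly convex space, and we relate the optimal bound to regret in online learning.

### 1.1 Our contributions

Let $\rho_X(k)$ be the optimal consistency in the space $X$ with $k\ge2$ predictions. Our upper bounds are deterministic and our lower bounds hold for randomized algorithms.

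- **A regret bound for every norm.** We give an algorithm of cost $O(\mathrm{Reg}_X(\log k))\,\mathrm{OPT}+O(\eta)$, with universal constants (Theorem 3). No prediction needs to be exact, and the coefficient of the error $\eta$ does not grow with $k$. Given a parameter $s$, the algorithm also competes with the best concatenation of $s$ pieces of the predictions, with $s\log k$ in place of $\log k$.

- **Tight bounds for Euclidean space.** The coefficient $\sqrt{s\log k}$ is optimal in dimension at least $s\log k$ (Theorem 6). No method that sees only $k$ predicted solutions achieves a dimension-free ratio of $o(\log k)$ (Proposition 7).

- **Tight bounds for other norms.** If $X$ contains the $\ell_p$-sum of any finite number of copies of itself, then $\rho_X(k)=\Theta(\mathrm{Reg}_X(\lfloor\log k\rfloor))$ (Theorem 8). In particular, for fixed $1<p<\infty$,
$$\rho_{\ell_p}(k)=\Theta\big((\log k)^{1-1/\max\{2,p\}}\big).$$

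- **A classification of all spaces.** In every infinite-dimensional space, consistency and regret have the same growth exponent. In every space, $\rho_X(k)=o(\log k)$ holds exactly when $X$ is superreflexive (Theorem 9).

These results concern unrestricted convex costs. They do not sharpen the constants for Bahncard or TCP acknowledgment, whose costs have special structure. We make no claim about running time.

**Organization.** Section 3 defines the model. Section 4 gives the algorithm and Section 5 gives the lower bounds and the classification. Full proofs are in the appendix.

## 2 RELATED WORK

**Multiple predictions.** Several frameworks combine predicted solutions or actions (Anand et al., 2022; Dinitz et al., 2022; Antoniadis et al., 2023). Closest to our model, besides Anonymous (2026), is that of Eliáš et al. (2024). They apply halving and multiplicative weights to a class of candidate inputs, obtaining additive bounds for caching and a logarithmic ratio for load balancing. We also vote among candidate inputs, using the shifting variant of weighted majority (Littlestone & Warmuth, 1994). Our votes are on paths, and the geometry of the norm makes the average change of plan cost $o(\mathrm{OPT})$ in superreflexive spaces.

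**Convex chasing.** The ratio without predictions is $O(d)$ in dimension $d$ (Argue et al., 2021; Sellke, 2020). Dimension-free bounds are known for restricted functions, such as well-conditioned ones (Argue et al., 2020). Christianson et al. (2022) combine one advice path with a competitive algorithm, with a guarantee that depends on a geometric constant of the norm. Our Euclidean lower bound uses the hypercube instance of Friedman & Linial (1993).

**Regret and martingales.** Regularizers were built from martingale inequalities by Pisier (1975), and for online learning by Srebro et al. (2011). Lemma 1 is a finite-horizon version of this idea. The stability of regularized minimizers is also standard; see Sarkar & Chakrabartty (2026) for a recent use with nested feasible sets. We apply it to the work function. Kesselheim et al. (2026) give a different route to competitive algorithms, through minimax duality and posterior matching.

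## 3 MODEL AND PRELIMINARIES

Let $X\neq\{0\}$ be a real Banach space. We write $B_R$ for its closed ball of radius $R$ about the origin and $B^*$ for the unit ball of its dual. Logarithms are to base two.

### 3.1 Convex chasing with predictions

A *task* is a continuous convex function $X\to[0,\infty)$. An instance is a sequence $I=(f_1,\dots,f_T)$ of tasks. A path $y=(y_{r+1},\dots,y_t)$ started from $y_r=z$ has cost
$$\mathrm{cost}_I(z,y):=\sum_{j=r+1}^t\big(\|y_j-y_{j-1}\|+f_j(y_j)\big).$$
The algorithm starts at $x_0=0$ and chooses $x_t$ after seeing $f_t$. Its cost is ALG. Let $\mathrm{OPT}_t$ be the infimal cost of serving $f_1,\dots,f_t$ from the origin, and let $\mathrm{OPT}:=\mathrm{OPT}_T$.

At time zero the algorithm receives $k$ predictions $P_i=(f^i_1,\dots,f^i_T)$. Sequences of different lengths are padded with zero tasks. The algorithm is *$c$-consistent* if $\mathbb E[\mathrm{ALG}]\le c\,\mathrm{OPT}$ whenever $I\in\{P_1,\dots,P_k\}$, against an oblivious adversary. We define $\rho_X(k)$ as the infimum of the achievable $c$. It is nondecreasing in $k$.

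For $s\ge1$, the *$s$-piece error* is
$$\eta_s:=\min_{i_1,\dots,i_T}\ \sum_{t=1}^T\ \sup_{\|x\|\le2\,\mathrm{OPT}}\big|f_t(x)-f^{i_t}_t(x)\big|,$$
where the index sequence may change value at most $s-1$ times. Thus $\eta:=\eta_1$ is the error of the best single prediction. The algorithm does not know $\eta_s$.

### 3.2 Regret

A *tree* of depth $n$ assigns to each $t\le n$ and $\varepsilon\in\{\pm1\}^n$ a label $g_t(\varepsilon)$ that depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Define
$$\mathrm{Reg}_X(n):=\sup_g\ \mathbb E\Big\|\sum_{t=1}^n\varepsilon_tg_t(\varepsilon)\Big\|_*,\tag{1}$$
where $g$ ranges over $B^*$-valued trees and $\varepsilon$ is uniform. This is the sequential Rademacher complexity of the unit ball. Up to a constant factor, it is the minimax regret of online linear optimization over the unit ball with losses in $B^*$ (Rakhlin et al., 2015). Our proofs use only definition (1).

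The function $\mathrm{Reg}_X$ is nondecreasing and subadditive, with $\mathrm{Reg}_X(1)=1$. Khintchine's inequality gives $\mathrm{Reg}_X(n)\ge\sqrt{n/2}$. In a Hilbert space, orthogonality of martingale differences gives $\mathrm{Reg}_X(n)\le\sqrt n$.

## 4 A DETERMINISTIC ALGORITHM FOR EVERY NORM

Fix $s\ge1$ and put $n:=\lceil s\log(8k)\rceil$ and $\Gamma:=\mathrm{Reg}_X(n)$.

While $\mathrm{OPT}_t=0$, the algorithm stays at the origin, which is free by continuity of the tasks. The remaining time is divided into *epochs*. An epoch that starts at time $a$ has scale $R:=2\,\mathrm{OPT}_a$. The next epoch starts at the first time $t$ with $\mathrm{OPT}_t\ge R$, before $f_t$ is served. Within an epoch, put
$$\gamma:=R/n,\qquad \delta:=16\Gamma\gamma.$$

### 4.1 Anchors

We first turn the regret bound into a regularizer.

**Lemma 1 (Regularizer).** *There is a convex, $\frac12$-Lipschitz function $\Psi:B_R\to[0,R/2]$ such that, for all $x,y\in B_R$,*
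$$\|x-y\|\le4\Gamma\Big(\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big)+\gamma\Big).$$

Define the work function of the epoch on $B_R$ by $W_{a-1}(x):=\|x\|$ and
$$W_t(x):=f_t(x)+\inf_{y\in B_R}\big(W_{t-1}(y)+\|x-y\|\big).$$
It depends only on observed tasks. Let $\Phi_t:=\inf_{B_R}(W_t+\Psi)$. A point $z\in B_R$ is an *anchor at time $t$* if
$$W_t(z)+\Psi(z)<\Phi_t+\gamma.$$
Anchors always exist. Since $\Psi$ is $\frac12$-Lipschitz, the origin is an anchor at time $a-1$.

The next lemma shows that the true input can be served cheaply from an anchor unless $\Phi$ increases.

**Lemma 2 (Tracking inequality).** *Within an epoch, $\Phi_t$ is nondecreasing and lies in $[0,3R/2]$. If $z$ and $z'$ are anchors at times $r<t$, then some path $y=(y_{r+1},\dots,y_t)$ in $B_R$ with $y_t=z'$ satisfies*
$$\mathrm{cost}_I(z,y)\le4\Gamma(\Phi_t-\Phi_r+3\gamma).$$

### 4.2 The voting algorithm

At the start of an epoch, the algorithm returns to the origin and gives each prediction weight one. (It performs the return together with its next move, which can only reduce the cost.) Let $w$ denote the current total weight. The epoch is divided into *phases*. A phase begins after some time $r$, with the algorithm at an anchor $z$ for time $r$, and proceeds as follows.

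1. **Plan.** Prediction $i$ *endorses* a path $y=(y_{r+1},\dots,y_u)$ in $B_R$ if $\mathrm{cost}_{P_i}(z,y)\le2\delta$. Choose a longest path that is endorsed by weight at least $w/2$. The empty path qualifies, so such a path exists.
2. **Follow.** At time $t$, move to $y_t$ if $t\le u$ and the true cost of the plan through time $t$ is at most $3\delta$.
3. **Reset.** At the first time $t$ when this test fails, move to an anchor $z'$ for time $t$ and serve $f_t$ there. This completes the phase.
4. **Update.** Call prediction $i$ *inaccurate* in the phase if
$$\sum_{j=r+1}^t\sup_{B_R}|f_j-f_j^i|\ge\delta.$$
Simultaneously halve the weights of all inaccurate predictions whose weight is at least $w/(4k)$.

A phase that is still running when the epoch ends is abandoned.

**Theorem 3.** *For every Banach space $X$ and all $k,s\ge1$, the voting algorithm satisfies, on every instance,*
$$\mathrm{ALG}\le4000\,\mathrm{Reg}_X\big(\lceil s\log(8k)\rceil\big)\,\mathrm{OPT}+42\,\eta_s.$$

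*Proof Sketch.* By Lemma 2, a phase costs $O(\delta)$ plus $O(\Gamma)$ times the increase of $\Phi$. Only $O(n)$ phases of an epoch can raise $\Phi$ by more than $\gamma$. In any other phase, the true input has a path of cost at most $\delta$ from the anchor. The plan therefore failed because the majority either endorsed an expensive path or rejected a cheap one. In both cases half of the weight is inaccurate. There are $O(n+\eta_s/\delta)$ such phases, and $n\delta=16\Gamma R$. The full proof is in Section A. □

We have not optimized the constants. For $s=1$ and $k\ge2$, subadditivity gives $\Gamma\le5\,\mathrm{Reg}_X(\lfloor\log k\rfloor)$, and hence
$$\rho_X(k)=O\big(\mathrm{Reg}_X(\lfloor\log k\rfloor)\big).\tag{2}$$

**Robustness.** In dimension $d$, Sellke (2020) gives a deterministic $(d+1)$-competitive algorithm. Two online algorithms can be combined by doubling at a constant factor times the smaller cost (Fiat et al., 1994; Antoniadis et al., 2020). This yields the following.

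**Corollary 4.** *In every $d$-dimensional normed space, some deterministic algorithm has cost $O(\min\{\Gamma\,\mathrm{OPT}+\eta_s,\ d\cdot\mathrm{OPT}\})$.*

## 5 MATCHING LOWER BOUNDS AND CLASSIFICATION

### 5.1 Separated trees

A *separated tree* of depth $m$ with margins $\mu_1,\dots,\mu_m\in\mathbb R$ consists of a $B^*$-valued tree $G$, a real-valued tree $c$, and points $y_\varepsilon\in B_1$ for $\varepsilon\in\{\pm1\}^m$, such that
$$\varepsilon_t\big(G_t(\varepsilon)(y_\varepsilon)-c_t(\varepsilon)\big)\ge\mu_t\qquad\text{for all }\varepsilon\text{ and }t.$$

**Lemma 5.** *If $X$ has a separated tree of depth $m$, then $\rho_X(2^m)\ge\sum_t\mu_t$.*

### 5.2 Tight bounds

**Theorem 6 (Euclidean space).** *Let $k\ge2$ and $s\ge1$.*

1. *In every Hilbert space, the voting algorithm has cost $O(\sqrt{s\log k})\,\mathrm{OPT}+O(\eta_s)$.*
2. *In Euclidean dimension at least $s\lfloor\log k\rfloor$, every algorithm has an instance with $\eta_s=0$, $\mathrm{OPT}\le1$ and $\mathbb E[\mathrm{ALG}]\ge\sqrt{s\lfloor\log k\rfloor}$.*
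3. *If $A,b\ge0$ and the guarantee $\mathbb E[\mathrm{ALG}]\le A\cdot\mathrm{OPT}+b\,\eta_s$ is achievable in every Euclidean dimension, then $b\ge1$.*

The improvement from $\log k$ to $\sqrt{\log k}$ requires predictions of the input. Let $H_k$ be the $k$th harmonic number.

**Proposition 7 (Predicted solutions).** *In Euclidean $\mathbb R^k$ there are $k$ paths with the following property. Every algorithm that is given only these paths has expected cost at least $(H_k-1)/2$ on some instance on which one of the paths costs one.*

The tree in (1) need not be separated, so large regret does not directly force an algorithm to move. We obtain separation by running all sign-flipped versions of the tree in parallel. Write $\ell_p^N(X)$ for the $\ell_p$-sum of $N$ copies of $X$.

**Theorem 8 (Consistency equals regret).** *Suppose that, for some $p\in[1,\infty]$, the space $X$ contains an isometric copy of $\ell_p^N(X)$ for every $N$. Then there is a universal constant $C$ such that, for all $k\ge2$,*
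$$\mathrm{Reg}_X(\lfloor\log k\rfloor)\le\rho_X(k)\le C\,\mathrm{Reg}_X(\lfloor\log k\rfloor).$$

The hypothesis holds for $\ell_p$, $L_p[0,1]$, the Schatten classes on an infinite-dimensional Hilbert space, and $\ell_p(Z)$ for every Banach space $Z$. Some hypothesis is needed: in dimension $d$ we have $\rho_X(k)\le d+1$, whereas regret is unbounded.

### 5.3 A classification of all spaces

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm.

**Theorem 9 (Classification).** *Let $X$ be a Banach space.*

1. *If $X$ is superreflexive, then $\rho_X(k)=O((\log k)^\theta)$ for some $\theta<1$. Otherwise $\frac12\lfloor\log k\rfloor\le\rho_X(k)=O(\log k)$.*
2. *If $X$ is infinite-dimensional, then*
$$\limsup_{k\to\infty}\frac{\log\rho_X(k)}{\log\log k}=\limsup_{m\to\infty}\frac{\log\mathrm{Reg}_X(m)}{\log m}\ \in\ \Big[\frac12,1\Big].$$

Thus no Banach space has optimal consistency of order $\log k/\log\log k$, for example. The proofs for this section are in Sections B and C.

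## 6 CLOSING REMARKS

We showed that the price of $k$ predictions in convex chasing is at most of the order of the regret of $\log k$ rounds of online learning, and that this is tight in the standard infinite-dimensional spaces. Prediction errors add only a constant multiple of their total size.

Three questions remain. We do not determine the Euclidean ratio when the dimension is much smaller than $\log k$. We do not know the leading constant in front of $\sqrt{\log k}$. Finally, the planning step searches over weighted majorities of the predictions, and it would be useful to have an efficient implementation.

## A UPPER BOUND: DEFERRED PROOFS

### A.1 The regularizer

*Proof of Lemma 1.* For $v\in X^*$ and $0\le j\le n$, let
$$U_j(v):=\sup_g\mathbb E\Big\|v+\sum_{t\le j}\varepsilon_tg_t(\varepsilon)\Big\|_*,$$
where $g$ ranges over $B^*$-valued trees of depth $j$. Jensen's inequality and the triangle inequality give
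$$\|v\|_*\le U_j(v)\le\|v\|_*+\Gamma.$$
Joining two trees under a root labeled $h\in B^*$ shows that $\frac12(U_j(v+h)+U_j(v-h))\le U_{j+1}(v)$ for $j<n$.

Put $\bar U:=\frac1n\sum_{j=0}^{n-1}U_j$. Averaging over $j$ gives, for all $h\in B^*$,
$$\frac{\bar U(v+h)+\bar U(v-h)}2\le\bar U(v)+\frac{U_n(v)-U_0(v)}n\le\bar U(v)+\frac\Gamma n.\tag{3}$$

For $x\in B_1$, define
$$\psi(x):=\Gamma+\sup_{v\in X^*}\big(v(x)-\bar U(v)\big).$$
This function is convex. It is at most $\Gamma$ because $\bar U(v)\ge\|v\|_*$. Taking $v=0$ shows that it is nonnegative.

Given $x,y\in B_1$, choose $h\in B^*$ with $h(x-y)=\|x-y\|$. Use $v+h$ in the definition of $\psi(x)$ and $v-h$ in that of $\psi(y)$. By (3),
$$\psi(x)+\psi(y)\ge2\Gamma+2v\big(\tfrac{x+y}2\big)-2\bar U(v)+\|x-y\|-\frac{2\Gamma}n.$$
Taking the supremum over $v$ yields
$$\psi(x)+\psi(y)-2\psi\big(\tfrac{x+y}2\big)\ge\|x-y\|-\frac{2\Gamma}n.\tag{4}$$

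Next, $\psi$ is $2\Gamma$-Lipschitz on $B_{1/2}$. Indeed, for distinct $x,y\in B_{1/2}$, the point $y':=y+(y-x)/(2\|y-x\|)$ lies in $B_1$. Moreover, $y=(1-\lambda)x+\lambda y'$ for some $\lambda\in[0,1]$ with $\lambda\le2\|y-x\|$. Convexity gives $\psi(y)-\psi(x)\le\lambda\Gamma\le2\Gamma\|y-x\|$.

Finally, let
$$\Psi(x):=\frac R{2\Gamma}\,\psi\Big(\frac x{2R}\Big),\qquad x\in B_R.$$
It is convex and $\frac12$-Lipschitz, with values in $[0,R/2]$. By (4),
$$\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big)\ge\frac{\|x-y\|}{4\Gamma}-\frac Rn,$$
which is the claimed inequality. □

### A.2 The tracking inequality

*Proof of Lemma 2.* Clearly $\Phi_t\ge0$. If $t$ belongs to the epoch, some path serves $f_1,\dots,f_t$ at cost less than $R$, and this path stays in $B_R$. By the triangle inequality, its restriction to $[a,t]$, started from the origin, also costs less than $R$. Hence $\Phi_t\le R+R/2$.

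Write $\sigma_t(x):=W_t(x)+\Psi(x)-\Phi_t\ge0$. Each $W_t$ is convex, because partial minimization of a jointly convex function over a convex set preserves convexity. Therefore
$$\sigma_t(x)+\sigma_t(y)\ge\sigma_t(x)+\sigma_t(y)-2\sigma_t\big(\tfrac{x+y}2\big)\ge\Psi(x)+\Psi(y)-2\Psi\big(\tfrac{x+y}2\big).$$
Lemma 1 now gives
$$\|x-y\|\le4\Gamma\big(\sigma_t(x)+\sigma_t(y)+\gamma\big).\tag{5}$$

Fix $r<t$. Unrolling the recurrence shows that $W_t(x)$ is the infimum of $W_r(y_r)+\mathrm{cost}_I(y_r,y)$ over $y_r\in B_R$ and paths $y$ in $B_R$ with $y_t=x$. Consider such a path and let $L$ be its cost. Then $\|x-y_r\|\le L$, so $\Psi(x)\ge\Psi(y_r)-L/2$. It follows that
$$W_r(y_r)+L+\Psi(x)\ge\Phi_r+\sigma_r(y_r)+L/2.\tag{6}$$
Taking infima shows that $\Phi_t\ge\Phi_r$.

Now take $x=z'$. Since $z'$ is an anchor, we can choose $y_r$ and $y$ so that the left side of (6) is less than $\Phi_t+\gamma$. Then
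$$\sigma_r(y_r)+L/2<\Phi_t-\Phi_r+\gamma.$$
Start the same path from $z$. Using (5) at time $r$, together with $\sigma_r(z)<\gamma$ and $\Gamma\ge1$, we obtain
$$\mathrm{cost}_I(z,y)\le\|z-y_r\|+L\le4\Gamma\big(\sigma_r(y_r)+2\gamma+L/2\big)\le4\Gamma(\Phi_t-\Phi_r+3\gamma).$$
□

### A.3 Full proof of the upper bound

*Proof of Theorem 3.* We may assume that $\eta_s<\infty$. Fix an index sequence attaining $\eta_s$. Fix also an epoch, and let $E$ be the part of $\eta_s$ contributed by its time steps. Since $R\le2\,\mathrm{OPT}$, the suprema in the definition of $\eta_s$ dominate the suprema over $B_R$.

**Cost of a phase.** Consider a completed phase covering times $r+1,\dots,t$, and put $\Delta:=\Phi_t-\Phi_r$. Following the plan costs at most $3\delta$ and leaves the algorithm within distance $3\delta$ of $z$.

The path in Lemma 2 starts from $z$ and serves $f_t$ at $z'$. Hence
$$\|z'-z\|+f_t(z')\le4\Gamma(\Delta+3\gamma)\le4\Gamma\Delta+\delta.$$
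The phase therefore costs at most $7\delta+4\Gamma\Delta$.

**Progress and mistakes.** Call a completed phase a *progress phase* if $\Delta>\gamma$, and a *mistake phase* otherwise. By Lemma 2, the epoch has at most $3n/2$ progress phases.

We claim that in a mistake phase, predictions of total weight at least $w/2$ are inaccurate. Note that a prediction is inaccurate if it misprices some path in $B_R$ over times $r+1,\dots,t$ by at least $\delta$. There are two cases.

- Suppose that $t\le u$. The true cost of the plan through time $t$ exceeds $3\delta$. Every prediction that endorsed the plan prices this prefix at no more than $2\delta$, because tasks are nonnegative. All these predictions are inaccurate, and their weight is at least $w/2$.
- Suppose that $t=u+1$. Since $\Delta\le\gamma$, Lemma 2 gives a path from $z$ through time $t$ of true cost at most $16\Gamma\gamma=\delta$. This path is longer than the plan, so its endorsers have weight less than $w/2$. Every other prediction prices it above $2\delta$ and is inaccurate.

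This proves the claim.

**Counting mistakes.** The total weight never increases, and a weight is halved only when it is at least $w/(4k)$. Hence every weight is always at least $w/(8k)$.

In a mistake phase, the predictions below the threshold $w/(4k)$ weigh at most $w/4$ in total. By the claim, predictions of total weight at least $w/4$ are halved. Thus $w$ is multiplied by at most $7/8$.

Consider consecutive completed phases that include $M$ mistake phases, and suppose that prediction $i$ is inaccurate in $b$ of the phases. Comparing the final weight of $i$ with the final total weight gives
$$\frac{2^{-b}}{8k}\le\Big(\frac78\Big)^M,\qquad\text{and so}\qquad M\le6\big(\log(8k)+b\big).$$

The fixed index sequence has at most $s$ constant runs. At most $s-1$ completed phases meet more than one run. The completed phases contained in a single run are consecutive, so we may apply the last inequality to them, with $i$ equal to the index of that run. Each phase in which this prediction is inaccurate contributes at least $\delta$ to $E$. The number of mistake phases in the epoch is therefore at most
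$$6s\log(8k)+\frac{6E}\delta+s-1\le7n+\frac{6E}\delta.$$

**Summation.** The values of $\Delta$ in the epoch sum to at most $3R/2$. An abandoned phase costs at most $3\delta\le16\Gamma R$, since $n\ge3$. The return to the origin at the end of the epoch costs at most $R$. Using $n\delta=16\Gamma R$, the epoch costs at most
$$7\delta\Big(\frac{17n}2+\frac{6E}\delta\Big)+6\Gamma R+16\Gamma R+R\le975\,\Gamma R+42E.$$
The scale at least doubles from one epoch to the next, and the last scale is at most $2\,\mathrm{OPT}$. The scales thus sum to at most $4\,\mathrm{OPT}$. The values of $E$ sum to at most $\eta_s$, which proves the theorem. □

## B LOWER BOUNDS: DEFERRED PROOFS

We repeatedly use the following observation. If $f_t$ is $1$-Lipschitz, then the algorithm pays
$$\|x_t-x_{t-1}\|+f_t(x_t)\ge f_t(x_{t-1})\tag{7}$$
at time $t$.

### B.1 Separated trees

*Proof of Lemma 5.* For each $\varepsilon\in\{\pm1\}^m$, let prediction $P_\varepsilon$ consist of the tasks
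$$f^\varepsilon_t(x):=\Big(\mu_t-\varepsilon_t\big(G_t(\varepsilon)(x)-c_t(\varepsilon)\big)\Big)_+,\qquad t=1,\dots,m.$$
These tasks are convex and $1$-Lipschitz. They all vanish at $y_\varepsilon$, so $\mathrm{OPT}\le1$.

Realize $P_\varepsilon$ for a uniformly random $\varepsilon$. The point $x_{t-1}$ and the labels $G_t,c_t$ are determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$ and the algorithm's random bits. Averaging over $\varepsilon_t$ gives $\mathbb E f^\varepsilon_t(x_{t-1})\ge\mu_t$. By (7), some fixed $\varepsilon$ has $\mathbb E[\mathrm{ALG}]\ge\sum_t\mu_t$. □

### B.2 Euclidean space

*Proof of Theorem 6.* Part 1 follows from Theorem 3 and $\mathrm{Reg}_X(n)\le\sqrt n$.

For the other parts, let $e_1,\dots,e_m$ be orthonormal and consider the tasks
$$f^\varepsilon_t(x):=\big|\langle e_t,x\rangle-\varepsilon_t/\sqrt m\big|,\qquad t=1,\dots,m.$$
They vanish at the unit vector $m^{-1/2}\sum_t\varepsilon_te_t$, so $\mathrm{OPT}\le1$. Fix any predictions that do not depend on $\varepsilon$. For uniform $\varepsilon$, inequality (7) shows that each step costs at least $1/\sqrt m$ in expectation. Hence some $\varepsilon$ has $\mathbb E[\mathrm{ALG}]\ge\sqrt m$.

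For part 2, take $m=s\lfloor\log k\rfloor$ and divide time into $s$ blocks of length $\lfloor\log k\rfloor$. For each sign pattern of this length, supply the prediction that repeats the pattern in every block. There are at most $k$ such predictions, and every instance above has $\eta_s=0$.

For part 3, let every prediction consist of the tasks $|\langle e_t,x\rangle|$. Then $\eta_s\le\sqrt m$, so the guarantee implies $\sqrt m\le A+b\sqrt m$. Letting $m\to\infty$ gives $b\ge1$. □

*Proof of Proposition 7.* Path $i$ moves to the basis vector $e_i$ and stays there. Let $S_1:=\{1,\dots,k\}$. For $2\le t\le k$, obtain $S_t$ by deleting a uniformly random element of $S_{t-1}$. Task $f_t$ is the distance to $K_t:=\mathrm{conv}\{e_i:i\in S_t\}$. The path of the last surviving index costs one.

Let $p_t$ be the projection of $x_t$ onto $K_t$. Then
$$\|p_t-p_{t-1}\|\le f_t(x_t)+\|x_t-x_{t-1}\|+f_{t-1}(x_{t-1}),$$
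so $\sum_{t=2}^k\|p_t-p_{t-1}\|\le2\,\mathrm{ALG}$.

On the other hand, $\|p_t-p_{t-1}\|$ is at least the coordinate of $p_{t-1}$ at the deleted index. The coordinates of $p_{t-1}$ on $S_{t-1}$ sum to one, so this coordinate has expectation $1/|S_{t-1}|$. Summing over $t$ gives $2\,\mathbb E[\mathrm{ALG}]\ge H_k-1$ on average over the instances, and hence for one of them. □

### B.3 From regret to a separated tree

*Proof of Theorem 8.* The upper bound is (2). For the lower bound, put $m:=\lfloor\log k\rfloor$. Let $Y$ be the space of functions $y:\{\pm1\}^m\to X$ with the $L_p$ norm of the uniform measure. It is isometric to $\ell_p^{2^m}(X)$ and hence to a subspace of $X$. By the Hahn–Banach theorem, it suffices to construct a separated tree in $Y$.

Fix a $B^*$-valued tree $g$ of depth $m$ and a number $\xi>0$. For each $\zeta\in\{\pm1\}^m$, choose $x(\zeta)\in B_1$ with
$$\sum_t\zeta_t\,g_t(\zeta)\big(x(\zeta)\big)\ge\Big\|\sum_t\zeta_tg_t(\zeta)\Big\|_*-\xi.$$
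Put $\mu_t:=\mathbb E_\zeta\big[\zeta_t\,g_t(\zeta)(x(\zeta))\big]$. Writing $\varepsilon\omega$ for the coordinatewise product, define
$$y_\varepsilon(\omega):=x(\varepsilon\omega),\qquad G_t(\varepsilon)(y):=\mathbb E_\omega\big[\omega_t\,g_t(\varepsilon\omega)(y(\omega))\big].$$

Each $y_\varepsilon$ has norm at most one. The functional $G_t(\varepsilon)$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$. Its norm is at most one, because $|G_t(\varepsilon)(y)|\le\mathbb E_\omega\|y(\omega)\|\le\|y\|_Y$.

For fixed $\varepsilon$, the vector $\zeta=\varepsilon\omega$ is uniform and $\varepsilon_t\omega_t=\zeta_t$. Therefore
$$\varepsilon_t\,G_t(\varepsilon)(y_\varepsilon)=\mu_t.$$
This is a separated tree with $c=0$. Lemma 5 gives
$$\rho_X(k)\ge\sum_t\mu_t\ge\mathbb E\Big\|\sum_t\zeta_tg_t(\zeta)\Big\|_*-\xi.$$
Take the supremum over $g$ and let $\xi\to0$. □

**The spaces $\ell_p$.** Let $1<p<\infty$ and $p'=p/(p-1)$. Taking the $g_t$ in (1) to be distinct coordinate functionals gives $\mathrm{Reg}_{\ell_p}(m)\ge m^{1-1/p}$. We also have $\mathrm{Reg}_{\ell_p}(m)\ge\sqrt{m/2}$.

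Conversely, with $r=\min\{2,p'\}$, martingale differences $d_t$ in $\ell_{p'}$ satisfy $\mathbb E\|\sum_td_t\|^r\le C_p\sum_t\mathbb E\|d_t\|^r$ (Pisier, 1975). Hence $\mathrm{Reg}_{\ell_p}(m)=\Theta(m^{1-1/\max\{2,p\}})$, and Theorem 8 gives the formula in Section 1.1.

## C CLASSIFICATION: DEFERRED PROOFS

We use four published results.

- **James (1972).** If $X$ is not superreflexive, then for every $N$ and $\tau\in(0,1)$ there are $v_1,\dots,v_N\in B_1$ and $h_1,\dots,h_N\in B^*$ such that $h_j(v_i)=\tau$ for $j\le i$ and $h_j(v_i)=0$ for $j>i$.

- **Pisier (1975).** If $X$ is superreflexive, then there are $r>1$ and $C$ such that all finite $X^*$-valued martingale difference sequences satisfy $\mathbb E\|\sum_td_t\|_*^r\le C\sum_t\mathbb E\|d_t\|_*^r$.

- **Dvoretzky (1961).** If $X$ is infinite-dimensional, then for every $m$ there is a linear map $J:\mathbb R^m\to X$ with $\frac12\|v\|_2\le\|Jv\|\le\|v\|_2$ for all $v$.

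- **Rakhlin et al. (2015).** Let $\mathrm{fat}_\beta$ be the largest depth of a separated tree in $X$ whose margins all equal $\beta/2$. This is the sequential fat-shattering dimension of the class $\{h\mapsto h(x):x\in B_1\}$ on $B^*$. Their chaining bound gives, for every $\lambda\in(0,1]$,
$$\mathrm{Reg}_X(m)\le8\lambda m+24\sqrt m\int_\lambda^1\sqrt{\mathrm{fat}_\beta\,\ln(2em/\beta)}\ d\beta.\tag{8}$$

*Proof of Theorem 9, part 1.* If $X$ is superreflexive, Pisier's inequality gives $\mathrm{Reg}_X(m)=O(m^{1/r})$. The claim follows from (2).

Suppose that $X$ is not superreflexive. The upper bound follows from (2) and $\mathrm{Reg}_X(m)\le m$. For the lower bound, put $m=\lfloor\log k\rfloor$ and apply James's theorem with $N=2^m$.

Order $\{\pm1\}^m$ lexicographically, with $-1$ before $+1$, and assign $v_1,\dots,v_N$ to the leaves in this order. At each internal node, let $j$ be the first leaf below its $+1$ child. Label the node with the functional $h_j$ and the threshold $\tau/2$.

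The functional $h_j$ equals $\tau$ on the leaves below the $+1$ child and zero on those below the $-1$ child. All margins are thus $\tau/2$. Lemma 5 gives $\rho_X(k)\ge\tau m/2$, and we let $\tau\to1$. □

*Proof of Theorem 9, part 2.* Let $\alpha$ be the limit superior for consistency and $\alpha'$ the one for regret. By (2), $\alpha\le\alpha'\le1$.

Take Dvoretzky's map $J$ and put $y_\varepsilon:=J\varepsilon/\sqrt m$. The functional $Jv\mapsto v_t/2$ has norm at most one on the range of $J$, so it extends to some $G_t\in B^*$. With $c=0$, this is a separated tree with margins $1/(2\sqrt m)$. Hence $\rho_X(2^m)\ge\sqrt m/2$ and $\alpha\ge1/2$.

It remains to prove $\alpha'\le\alpha$, and we may assume that $\alpha<1$. Fix $\theta\in(\alpha,1)$ and put $q:=1/(1-\theta)>2$. There is a constant $C$ such that $\rho_X(2^m)\le Cm^\theta$ for all $m\ge1$.

By Lemma 5, a separated tree of depth $m$ with margins $\beta/2$ satisfies $m\beta/2\le Cm^\theta$. Therefore
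$$\mathrm{fat}_\beta\le(2C/\beta)^q.$$
Substitute this into (8) with $\lambda=m^{-1/q}$. Since $q>2$,
$$\int_\lambda^1\beta^{-q/2}\,d\beta\le\frac{\lambda^{1-q/2}}{q/2-1}=O\big(m^{1/2-1/q}\big).$$
We obtain
$$\mathrm{Reg}_X(m)=O\big(m^{1-1/q}\sqrt{\log m}\big)=O\big(m^\theta\sqrt{\log m}\big).$$
Thus $\alpha'\le\theta$. Letting $\theta$ decrease to $\alpha$ completes the proof. □
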